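\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}

\title{\bf Change-Point Factor Analysis under Time-Varying Symmetric Noise: Optimal Rates and an Exponential Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a change in the loadings of a $p$-dimensional factor model observed at $n$ time points. The noise is serially independent and symmetric with bounded average variance. Its covariance matrix may carry strong cross-sectional dependence and may be different at every time. The factors are stationary and geometrically mixing, but can be nonlinear and serially uncorrelated. We show that the problem is governed by one integer $m_i$ for each regime, the lowest order of a joint moment of the factors that is altered by reversing the sign of one observation. If the $m_i$ are finite and the loadings have squared norms of order $p^{1-\delta_i}$ with $\delta_i>0$, then under moment and separation conditions the minimax error for the change-point location is of order $\min(n,p^{m_1\delta_1},p^{m_2\delta_2})$. This holds for each fixed factor process. One estimator attains the rate without knowing the process, and the lower bound already holds for Gaussian noise. Without such an asymmetry the cost can be exponential. For Gaussian noise and a Gaussian moving-average factor whose autocorrelation has a fixed size but an unknown sign at each time, the change point is identifiable, yet the sample size needed to locate it is $\exp\{\Theta(p^{\delta})\}$ when $\delta_1=\delta_2=\delta$.
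\end{abstract}

\section{Introduction}

Panels with as many series as time points are now routine in economics, finance and the environmental sciences, and factor models are the usual way to reduce their dimension. Two conventions are used to tell the factors from the noise. In the approximate factor model of \citet{CR} and \citet{BN}, the factors dominate the noise in size. In the model of \citet{LYB}, the noise may be as strongly dependent across the panel as the factors, or more so, but it is white. The loadings are then recovered from autocovariances at nonzero lags. See \citet{LY} and \citet{Qiao} for further developments, and \citet{LeeShao} for a version based on nonlinear predictability.

Changes in the loadings have been studied extensively under the first convention, for instance by \citet{BKW}, \citet{BCF}, \citet{BHS} and \citet{DBH}. \citet{LZ} took up the problem under the second. When the squared norms of the two loading matrices are of orders $p^{1-\delta_1}$ and $p^{1-\delta_2}$, their estimator misses the change point by $O_p(n^{1/2}p^{\delta_{\max}})$ observations. This requires $p^{\delta_{\max}}=o(n^{1/2})$, and time averages of the factor autocovariances must have full rank. Their test for a change assumes a constant noise covariance. \citet{JHG} recently gave a related method based on canonical correlations. These results are sufficient conditions for second-order procedures, and they leave a basic question open. When the noise is strong and its covariance moves over time, which factor processes can reveal a change in their loadings, and at what cost? The question matters in particular for factors such as asset returns, which have rich dynamics but little autocorrelation.

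We answer it for noise that is serially independent, symmetric and independent of the factors. The law of such noise is unchanged when the sign of any one observation is reversed. Let $m_i$ be the lowest order at which the moments of the factors in regime $i$ lack this invariance. For stationary, geometrically mixing factors with finite $m_i$, and under moment and separation conditions, we prove that the break fraction can be estimated consistently if and only if
\[
n/p^{\kappa}\to\infty,\qquad \kappa=\min(m_1\delta_1,\,m_2\delta_2).
\]
The error is then $O_p(p^\kappa)$ observations, and this order is optimal when $\kappa>0$. The lower bound holds for the given factor process and not merely for a least favorable one. Centered autocorrelated factors form the case $m_i=2$. We also show that there is an exponential barrier for bounded factors with no asymmetry at all, and we determine its order for a Gaussian factor whose autocorrelation changes sign arbitrarily.

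Sign invariance as a protection against heteroskedasticity goes back to \citet{LS}. Characteristic functions were used to detect nonlinear serial dependence by \citet{Hong}. From \citet{LZ} we borrow the ideas of learning a projection from the two ends of the sample and of looking in a direction orthogonal to one loading space. For $m_i=2$, our upper bound has the order suggested by mean-change theory in Hilbert space \citep{ARS}. The principle that the first informative moment sets the sample size at low signal levels is known from multi-reference alignment \citep{APS,BNR}, where the samples are independent and the noise law is known. Our lower bounds need two further ingredients. The first bounds the effect of randomizing the signs of a dependent series. The second shows that small fluctuations in the covariance of Gaussian noise can imitate a weak signal with random signs, up to an exponentially small error.

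Section~\ref{sec:est} presents the model and treats the estimation of the loading spaces and of the change point. Section~\ref{sec:test} deals with testing, Section~\ref{sec:sym} with the exponential barrier, and Section~\ref{sec:con} concludes. Conditions and proofs are collected in the Appendix.

\section{Change-Point Factor Model and Its Optimal Estimation}\label{sec:est}

\subsection{The Model and the Order of Asymmetry}

We observe $y_1,\ldots,y_n\in\mathbb R^p$ with
\begin{equation}\label{model}
y_t=\begin{cases}A_1x_{t,1}+\varepsilon_t,& t\le r_0,\\ A_2x_{t,2}+\varepsilon_t,& t>r_0.\end{cases}
\end{equation}
Here $A_i$ is a $p\times k_i$ loading matrix with column space $\cM(A_i)$. The two factor processes are jointly stationary, have a fixed law, and may coincide. The change point lies in $[\eta n,(1-\eta)n]$ for a known $\eta\in(0,1/2)$.

For $0<\sigma\le p$, let $\cS(\sigma)$ be the class of noise sequences with the following properties. The $\varepsilon_t$ are independent of each other and of the factors, $\varepsilon_t$ has the same law as $-\varepsilon_t$, and $\Sigma_t=\E(\varepsilon_t\varepsilon_t')$ satisfies
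\[
\|\Sigma_t\|_2\le\sigma,\qquad \tr(\Sigma_t)\le p .
\]
No relation among the $\Sigma_t$ is imposed. Let $\cG(\sigma)$ consist of the Gaussian members of $\cS(\sigma)$. The number $\sigma$ measures the strength of cross-sectional dependence. The choice $\sigma=p$ allows every covariance matrix with entries bounded by one, which is the setting of \citet{LZ}. We measure factor strength by
\[
\tau_i=\|A_i\|_2^2/\sigma,\qquad \tau_{\max}=\max(\tau_1,\tau_2)\le1 .
\]
Thus $\tau_i\asymp p^{-\delta_i}$ when $\sigma=p$ and $\|A_i\|_2^2\asymp p^{1-\delta_i}$.

Call a tuple of times $(s_1,\ldots,s_j)$ \emph{odd} if some time occurs in it an odd number of times. The \emph{order of asymmetry} $m(x)$ of a stationary process $(x_t)$ is the smallest $j$ such that $\E|x_0|^j<\infty$ and
\[
\E(x_{s_1}\otimes\cdots\otimes x_{s_j})\ne0\quad\text{for some odd tuple }(s_1,\ldots,s_j).
\]
If there is no such $j$, we set $m(x)=\infty$. Let $m_i$ be the order of $(x_{t,i})$. When both orders are finite, put
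\begin{equation}\label{info}
\cI=\max(\tau_1^{m_1},\tau_2^{m_2}).
\end{equation}
This quantity will play the role of the information in one observation.

A factor with nonzero mean has order 1, and a centered factor with a nonzero autocovariance at some positive lag has order 2. A centered, serially uncorrelated factor has order 3 if it is skewed or has a leverage effect $\E(x_tx_{t+1}^2)\ne0$. For order 4, take a Gaussian MA(1) factor whose lag-one autocorrelation switches between $\rho$ and $-\rho$ according to an independent, symmetric and persistent Markov chain. Its autocovariances vanish, but $\E(x_tx_{t+1}^2x_{t+2})\neq0$. A standard GARCH process with symmetric innovations has order $\infty$.

Throughout, $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_2$ and $\|\cdot\|_{\min}$ are the largest and smallest singular values. Positive constants $c,C$ may depend on $\eta$, on the law of the factors and on the constants in the stated conditions. They do not otherwise depend on $n$, $p$, $\sigma$, $r_0$, the loadings or the noise.

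\subsection{Estimating the Loading Spaces}

The role of $m_i$ is easiest to see for the loading spaces. Let $T_1$ be the set of integers in $(\eta n/4,\eta n/2]$ and let $T_2=\{n-t:t\in T_1\}$, so that $T_i$ lies well inside regime $i$. For an odd tuple $(s_1,\ldots,s_{m_i})$, arrange
\begin{equation}\label{tensor}
\frac1{|T_i|}\sum_{t\in T_i}y_{t+s_1}\otimes\cdots\otimes y_{t+s_{m_i}}
\end{equation}
as a $p\times p^{m_i-1}$ matrix. Let $\widehat\Pi_i$ be the projection onto its $k_i$ leading left singular vectors, and let $\Pi_i$ be the projection onto $\cM(A_i)$.

\begin{proposition}\label{prop}
Assume Conditions 1--4 in Appendix A.1 with $\sigma=p$, and fix $i\in\{1,2\}$.

(i) Suppose that $\|A_i\|_{\min}\asymp\|A_i\|_2$ and $\max_t\E|\varepsilon_t|^{4m_i}=O(p^{2m_i})$. Suppose also that the factor moment for the chosen tuple, arranged as a $k_i\times k_i^{m_i-1}$ matrix, has rank $k_i$. Then
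\[
\|\widehat\Pi_i-\Pi_i\|_2=O_p\{(n\tau_i^{m_i})^{-1/2}\}.
\]

(ii) There is $c>0$ with the following property. If $n\tau_i^{m_i}\le c$ and $\widetilde A_i$ is any $p\times k_i$ matrix with $\|\widetilde A_i\|_2=\|A_i\|_2$, then for every test of $A_i$ against $\widetilde A_i$ the two error probabilities, each maximized over $\cG(p)$, sum to at least $2/3$.
\end{proposition}

The moment bound in (i) holds for all noise in $\cG(p)$, and a tuple of the required rank always exists when $k_i=1$. For $m_i=2$ the rate is the $p^{\delta_i}n^{-1/2}$ of \citet{LYB} and \citet{LZ}. In general it is $p^{m_i\delta_i/2}n^{-1/2}$. Part (ii) shows that even orthogonal loading spaces cannot be told apart once this quantity is large.

\subsection{Estimating the Change Point Location}\label{sec:loc}

The statistic (\ref{tensor}) requires the order and the lags to be known. For the change point we use bounded statistics that respond to all orders at once. For an integer $h\ge1$ and $u=(u_{-h},\ldots,u_h)\in\mathbb R^{p(2h+1)}$, define
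\[
f_t(u)=\sin(u_0'y_t)\cos\Big(\frac\pi4+\sum_{0<|s|\le h}u_s'y_{t+s}\Big),\qquad
F_i(u)=\frac1{|T_i|}\sum_{t\in T_i}f_t(u).
\]
When $|u|^2\le1/\sigma$, the only effect of the noise on the mean of $f_t(u)$ is to multiply it by an unknown, time-varying number in $[1/2,1]$. We therefore look for a contrast between the two ends of the sample that no such multiplier can explain. Let $(\hat\imath,\hat h,\hat u)$ attain
\begin{equation}\label{M}
\widehat M=\max_{i=1,2}\ \max_{1\le h\le\eta n/8}\ \max_{|u|^2\le1/\sigma}\ h^{-4}\big\{F_i(u)-8|F_{3-i}(u)|\big\}.
\end{equation}
Our estimator $\hat r$ maximizes
\[
\sum_{\eta n<t\le r}\big\{f_t(\hat u)-F_{\hat\imath}(\hat u)/4\big\}
\]
over the integers $r\in[\eta n,(1-\eta)n]$ if $\hat\imath=1$, and minimizes it if $\hat\imath=2$. It uses only $\eta$ and the bound $\sigma$. Write
\[
\Delta_n=\Big\{\frac{p\,(1+\tau_{\max}\log n)}{\sigma n}\Big\}^{1/2}.
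\]

\begin{theorem}\label{thm:upper}
Assume Conditions 1--5 in Appendix A.1. Then for every $w\ge1$,
\[
P(|\hat r-r_0|>w)\le\frac{C}{w\cI}+\frac{C\Delta_n}{\cI^{1/2}}.
\]
\end{theorem}

Hence $\hat r-r_0=O_p(1/\cI)$ whenever $\Delta_n^2=o(\cI)$. The next result shows that no estimator does better, even one that is given the loadings and the law of the factors.

\begin{theorem}\label{thm:lower}
Assume Conditions 1 and 2 in Appendix A.1. There is $c>0$ such that, for all loadings with $0<\|A_i\|_2^2\le\sigma\le p$ and every integer $1\le w\le c\min(n,1/\cI)$,
\begin{equation}\label{lower}
\inf_{\tilde r}\ \sup_{r_0\in[\eta n,(1-\eta)n]}\ \sup_{\cG(\sigma)}\ P(|\tilde r-r_0|\ge w/2)\ge\frac13 .
\end{equation}
\end{theorem}

The noise used in the proof is mild. It is Gaussian, and all its covariance matrices lie between $\frac78\Sigma^\circ$ and $\frac98\Sigma^\circ$ for one known matrix $\Sigma^\circ$. Their entries are bounded if the rows of $A_i$ have squared length $O(\|A_i\|_2^2/p)$. So a small amount of unrestricted variation in the covariance makes Gaussian noise as harmful, in order of magnitude, as arbitrary symmetric noise.

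\begin{corollary}\label{cor}
Assume Conditions 1--5 in Appendix A.1 with $\sigma=p$ and $\|A_i\|_2^2\asymp p^{1-\delta_i}$. Put $\kappa=\min(m_1\delta_1,m_2\delta_2)$ and let $n,p\to\infty$. Then
\[
\hat r-r_0=O_p\{\min(n,p^\kappa)\}
\]
uniformly over $r_0$ and $\cS(p)$. If $\kappa>0$, this order is minimax over both $\cS(p)$ and $\cG(p)$. Over either class, $r_0/n$ has a uniformly consistent estimator if and only if $n/p^\kappa\to\infty$.
\end{corollary}

For $m_1=m_2=2$ the error is $p^{2\delta_{\min}}$, compared with $n^{1/2}p^{\delta_{\max}}$ in Theorem~1 of \citet{LZ}. The two sets of assumptions are not nested, since they allow nonstationary factors and asymmetric noise. In our setting the more informative regime alone sets the rate, and it need not be the stronger one. An autocorrelated factor with $\delta_i=0.4$ is more informative than a factor of order 3 with $\delta_i=0.3$.

\section{Determining the Existence of a Change Point}\label{sec:test}

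The hypothesis of no change is model (\ref{model}) with $r_0=n$. If $\Sigma_t$ is constant, it can be tested through the variance of a projection of $y_t$, as in \citet{LZ}. Over $\cS(\sigma)$, a change in variance may come from the noise. The statistic (\ref{M}) is not misled by such changes.

\begin{theorem}\label{thm:test}
Assume Conditions 1--3 in Appendix A.1. There is $c>0$ for which the following hold.

(i) If $r_0=n$, then $P(\widehat M>a)\le C\Delta_n/a$ for all $a>0$. If Conditions 4 and 5 hold, then $P(\widehat M\le c\,\cI^{1/2})\le C\Delta_n/\cI^{1/2}$.

(ii) If $n\cI\le c$, then for every test of no change against a change at a given time, the two error probabilities, each maximized over $\cG(\sigma)$, sum to at least $2/3$.
\end{theorem}

Rejecting when $\widehat M>a_n$ is therefore consistent for any threshold with $\Delta_n=o(a_n)$ and $a_n=o(\cI^{1/2})$. In the setting of Corollary~\ref{cor}, the detection boundary is again $n\asymp p^\kappa$.

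\section{Factors with Symmetric Signs}\label{sec:sym}

The proof of Theorem~\ref{thm:lower} allows $m_i$ to be replaced by any positive integer $\ell_i\le m_i$ with $\E|x_{0,i}|^{4\ell_i}<\infty$. For factors of infinite order with all moments, the required sample size thus grows faster than any power of $1/\tau_{\max}$. More can be said if $(x_t)$ is \emph{sign symmetric}, meaning that $(\varsigma_tx_t)$ has the same law as $(x_t)$ for every sequence of signs $\varsigma_t=\pm1$.

\begin{theorem}\label{thm:exp}
Assume Condition 1 in Appendix A.1 and $0<\|A_i\|_2^2\le\sigma\le p$. Suppose that each factor process is sign symmetric, and is either bounded or finitely dependent with a finite exponential moment. Then there is $c>0$ such that (\ref{lower}) holds for every integer $1\le w\le c\min\{n,\exp(c/\tau_{\max})\}$.
\end{theorem}

This has a consequence for purely Gaussian models. Let $(z_t)$ be a centered stationary Gaussian MA(1) process with variance one and lag-one autocorrelation $\rho\in(0,1/2]$. Let
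\begin{equation}\label{signs}
x_{t,1}=x_{t,2}=\varsigma_tz_t
\end{equation}
for an unknown deterministic sequence of signs. Inside regime $i$ we have $\E(y_ty_{t+1}')=\pm\rho A_iA_i'$ at every time. The law of the data therefore identifies both loading spaces and the change point. What is missing is a lower bound on \emph{time averages} of the autocovariance, as in Conditions 5 and 8 of \citet{LZ}.

\begin{theorem}\label{thm:gauss}
Consider model (\ref{model}) with the factor (\ref{signs}), noise in $\cG(p)$ and $r_0\in[\eta n,(1-\eta)n]$. Suppose that $\|A_i\|_2^2\le p$ and $\|A_i\|_2^2\asymp p^{1-\delta}$ for some $\delta>0$, and that the angle between $\cM(A_1)$ and $\cM(A_2)$ is bounded away from zero.

(i) With a further supremum over $(\varsigma_t)$, the bound (\ref{lower}) holds for some $c>0$ and every integer $1\le w\le c\min\{n,\exp(cp^\delta)\}$.

(ii) There is an estimator $\check r$, which uses $\delta$, $\rho$ and the constants above but not the signs or the loadings, such that for all $w\ge1$,
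\[
P(|\check r-r_0|>w)\le\exp(Cp^\delta)\,(w^{-1}+n^{-1/2}).
\]
\end{theorem}

So $r_0/n$ can be estimated uniformly consistently if $p^\delta\le c\log n$, and cannot if $p^\delta\ge C\log n$. With constant signs, $p^\delta=o(n^{1/2})$ is enough. Identifiability through whiteness is thus compatible with an exponential sample size. Part (ii) also shows that the order $1/\tau_{\max}$ of the exponent in Theorem~\ref{thm:exp} cannot be improved in general.

\section{Conclusion}\label{sec:con}

Under independent symmetric noise with a time-varying covariance, a weak factor reveals a change in its loadings through its sign asymmetry. For stationary, geometrically mixing factors that meet our moment and separation conditions, the order of that asymmetry determines the optimal accuracy of the change-point estimate. Under unrestricted cross-sectional dependence it also determines the necessary sample size. When the asymmetry is absent, the sample size can be exponential even in an identifiable Gaussian model.

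Some questions remain. For $\sigma\ll p$ the error $1/\cI$ is optimal whenever $\Delta_n^2=o(\cI)$ and $\cI\to0$, but we have not shown that the first of these conditions is necessary. For the loading spaces our lower bound matches the threshold for consistency, not the rate beyond it. The maximization in (\ref{M}) is not convex, and we make no claim about its computational cost or its performance in small samples.

\section*{Appendix A.1. Regularity Conditions}

For $v=(v_{-h},\ldots,v_h)$, let $\tilde v$ be $v$ with $v_0$ replaced by $-v_0$. Write $A_i'u=(A_i'u_s)_{|s|\le h}$ and $X_{t,i}=(x_{t+s,i})_{|s|\le h}$, and set
\[
H_i(v)=\tfrac12\big\{\E\langle v,X_{0,i}\rangle^{m_i}-\E\langle\tilde v,X_{0,i}\rangle^{m_i}\big\}.
\]
By stationarity and the definition of $m_i$, this homogeneous polynomial is nonzero once $h$ is large enough.

\medskip\noindent\textbf{Condition 1.} The process $(x_{t,1},x_{t,2})_{t\in\mathbb Z}$ is strictly stationary, with a law that does not depend on $n$ or $p$. Its $\beta$-mixing coefficients $\beta(j)$ decay geometrically.

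\medskip\noindent\textbf{Condition 2.} For $i=1,2$, $m_i<\infty$ and $\E|x_{0,i}|^{4m_i}<\infty$.

\medskip\noindent\textbf{Condition 3.} The noise belongs to $\cS(\sigma)$, and $0<\|A_i\|_2^2\le\sigma\le p$ for $i=1,2$.

\medskip\noindent\textbf{Condition 4.} $r_0\in[\eta n,(1-\eta)n]$.

\medskip\noindent\textbf{Condition 5.} There are constants $h_0\ge1$ and $d>0$ with the following property. For some $i$ attaining the maximum in (\ref{info}), there is a unit vector $u=(u_s)_{|s|\le h_0}$ such that $A_{3-i}'u_0=0$ and $|H_i(A_i'u)|\ge d\|A_i\|_2^{m_i}$.

\medskip
Condition 5 separates the two regimes. It holds in the following two cases, provided $\|A_i\|_{\min}\asymp\|A_i\|_2$.

First, suppose that the smallest principal angle between the loading spaces is bounded away from zero. Fix $v$ with $H_i(v)\ne0$, put $B=(I-\Pi_{3-i})A_i$, take $u_s=B(B'B)^{-1}v_s$, and normalize.

Second, suppose that the factors are centered with an autocovariance matrix $\Gamma=\E(x_{0,i}x_{h_0,i}')$ of full rank, and that some unit vector $b\perp\cM(A_{3-i})$ has $|A_i'b|\ge c\|A_i\|_2$. This is the situation of \citet{LZ}, by their Lemma~5, and the two spaces may intersect. Take $u_0=b$, take a unit vector $u_{h_0}\in\cM(A_i)$ with $A_i'u_{h_0}$ proportional to $\Gamma'A_i'b$, set the other $u_s$ to zero, and normalize.

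\section*{Appendix A.2. Proofs and Lemmas}

We use the following standard facts about mixing; see \citet{Rio}. Suppose that a block of times is at distance at least $G$ from a set of times lying on either side of it. Then the joint law of the factors on the two sets is within total variation $3\beta(G)$ of the product of its marginals. By coupling and H\"older's inequality, functions $U$ and $V$ of the two sets satisfy
\begin{equation}\label{cov}
|\E(U\otimes V)-\E U\otimes\E V|\le C\beta(G)^{1/2}(\E|U|^4\,\E|V|^4)^{1/4},
\end{equation}
and the same bound holds for inner products. Berbee's lemma replaces successive blocks at distance $G$ by independent copies, each differing from its original with probability at most $\beta(G)$. For uniformly bounded centered variables with strong mixing coefficients $\alpha(j)$, the largest squared partial sum of $V$ consecutive terms has mean at most $CV\{1+\sum_j\alpha(j)\}$.

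Lemmas 1--3 serve the upper bounds and Lemmas 4--7 the lower bounds. In the upper bounds we may assume that $n$ exceeds any fixed constant, since the claims are otherwise trivial. Put $\psi(a)=\sin(a+\pi/4)$, $Y_t=(y_{t+s})_{|s|\le h}$ and $N_t=(\varepsilon_{t+s})_{|s|\le h}$. Then
\begin{equation}\label{psi}
f_t(u)=\tfrac12\{\psi(\langle u,Y_t\rangle)-\psi(\langle\tilde u,Y_t\rangle)\}.
\end{equation}

\begin{lemma}\label{lem:mean}
Assume Conditions 1--3. If $|u|^2\le1/\sigma$ and the times $t-h,\ldots,t+h$ lie in regime $i$, then $\E f_t(u)=W_t(u)D_i(u)$, where $1/2\le W_t(u)\le1$ and $D_i$ does not depend on $t$. Under Condition 5, and for the index $i$ given there, some $u^*=(u_s^*)_{|s|\le h_0}$ with $|u^*|^2\le1/\sigma$ has $D_i(u^*)\ge c\,\cI^{1/2}$ and $D_{3-i}(u^*)=0$.
\end{lemma}

\begin{proof}
Let $W_t(u)=\E\cos\langle u,N_t\rangle$. Then $1\ge W_t(u)\ge1-\sigma|u|^2/2\ge1/2$. Independence and symmetry give $W_t(\tilde u)=W_t(u)$ and $\E\psi(a+\langle u,N_t\rangle)=\psi(a)W_t(u)$. By (\ref{psi}), the first claim holds with
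\[
D_i(u)=\tfrac12\E\{\psi(\langle v,X_{0,i}\rangle)-\psi(\langle\tilde v,X_{0,i}\rangle)\},\qquad v=A_i'u .
\]
The difference $\E\langle v,X_{0,i}\rangle^j-\E\langle\tilde v,X_{0,i}\rangle^j$ involves only odd tuples, so it vanishes for $j<m_i$. Every derivative of $\psi$ at zero is $\pm2^{-1/2}$. Taylor's formula therefore gives
\[
D_i(u)=\pm2^{-1/2}H_i(v)/m_i!+O(|v|^{m_i+1}).
\]
Let $u^*$ be $\lambda\sigma^{-1/2}$ times the vector in Condition 5. Then $|v|\le\lambda\tau_i^{1/2}$ and $|H_i(v)|\ge d\lambda^{m_i}\tau_i^{m_i/2}$. For a small constant $\lambda$ we get $|D_i(u^*)|\ge c\,\cI^{1/2}$. Reversing the sign of $u_0^*$ if necessary makes $D_i(u^*)$ positive. Finally, $A_{3-i}'u_0^*=0$ implies $D_{3-i}(u^*)=0$.
\end{proof}

\begin{lemma}\label{lem:dev}
Assume Conditions 1--3, and either Condition 4 or $r_0=n$. For windows of half-width $h$, let $\omega_h=\max_i\sup_{|u|^2\le1/\sigma}|F_i(u)-\E F_i(u)|$. Let $\omega=\max_{1\le h\le\eta n/8}h^{-4}\omega_h$. Then $\E\omega\le C\Delta_n$.
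\end{lemma}

\begin{proof}
Let $\chi_t$ be independent random functions such that $\chi_t(0)$ is constant and
\[
|\chi_t(u)-\chi_t(\bar u)|\le|\langle u-\bar u,\zeta_t\rangle|+|\langle u-\bar u,\bar\zeta_t\rangle|
\]
for random vectors $\zeta_t,\bar\zeta_t$. Symmetrize with Gaussian multipliers. Then apply the Sudakov--Fernique inequality, comparing with $\sqrt2\sum_t\langle u,g_t\zeta_t+\bar g_t\bar\zeta_t\rangle$ for independent standard normal $g_t,\bar g_t$. This yields
\begin{equation}\label{SF}
\E\sup_{|u|^2\le1/\sigma}\Big|\sum_t\{\chi_t(u)-\E\chi_t(u)\}\Big|\le C\sigma^{-1/2}\Big\{\sum_t\E(|\zeta_t|^2+|\bar\zeta_t|^2)\Big\}^{1/2}.
\end{equation}

Fix one of the sets $T_1,T_2$, and let $i$ be the regime containing it. Write $a_t=\langle u,N_t\rangle$ and $b_t=\langle A_i'u,X_{t,i}\rangle$, so that
\[
\psi(\langle u,Y_t\rangle)=\psi(a_t)+\{\psi(a_t+b_t)-\psi(a_t)\}.
\]
The first terms are independent within each residue class modulo $2h+1$, and $\E|N_t|^2\le(2h+1)p$. Applying (\ref{SF}) in each class bounds the expected uniform deviation of their average by $Ch\{p/(\sigma n)\}^{1/2}$.

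The term in braces is bounded by 2. Its derivative in $a_t$ is at most $|b_t|\le\tau_i^{1/2}|X_{t,i}|$ in absolute value, and its derivative in $b_t$ is at most one. We may thus take $\zeta_t=\tau_i^{1/2}|X_{t,i}|N_t$ and $\bar\zeta_t=(A_ix_{t+s,i})_{|s|\le h}$, for which $\E(|\zeta_t|^2+|\bar\zeta_t|^2)\le Ch^2\tau_ip$. Use residue classes modulo $L=2h+\lceil C\log n\rceil$, chosen so that $\beta(L-2h)\le1/n$. Berbee's lemma and (\ref{SF}) bound the expected uniform deviation of the average by $Ch\{L\tau_ip/(\sigma n)\}^{1/2}+4/n$.

By (\ref{psi}), $\E\omega_h\le Ch^2\Delta_n$. Hence $\E\omega\le C\Delta_n\sum_hh^{-2}$.
\end{proof}

\begin{lemma}\label{lem:drift}
Let $0<\mu\le B$. Suppose that $|\E Z_t|\le B$ for all $t$, that $\E Z_t\ge\mu$ for $t\le r_0-h$, and that $\E Z_t\le-\mu$ for $t>r_0+h$. Suppose that the largest squared partial sum of any $V$ consecutive terms $Z_t-\E Z_t$ has mean at most $KV$. If $\bar r$ maximizes the partial sums of $(Z_t)$ over a range containing $r_0$, then $P(|\bar r-r_0|>w)\le CK/(w\mu^2)$ for $w\ge4hB/\mu$.
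\end{lemma}

\begin{proof}
If $\bar r>r_0+w$, then $Z_{r_0+1}+\cdots+Z_{r_0+v}\ge0$ for some $v>w$. This sum has mean at most $2hB-v\mu\le-v\mu/2$. By Markov's inequality, the event occurs for some $v\in(2^jw,2^{j+1}w]$ with probability at most $CK/(2^jw\mu^2)$. Sum over $j\ge0$. The other side is treated in the same way, since a backward partial sum is a difference of two forward ones.
\end{proof}

From now on $\xi_t$ are independent uniform signs and $g_t$ are independent $N(0,I_k)$ vectors, independent of everything else. The next lemma uses Hermite moment matching in the manner of \citet{CL}, but only inside a short window around one observation.

\begin{lemma}\label{lem:flip}
Let $(x_t)$ be a stationary, geometrically $\beta$-mixing process in $\mathbb R^k$. Let $\ell\le m(x)$ be a positive integer with $\E|x_0|^{4\ell}<\infty$. For $\nu>0$ put $\bar x_t=x_t1(|x_t|\le\nu^{-1/4})$. Then for all $w\ge1$,
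\[
\TV\big\{(\nu^{1/2}x_t+g_t)_{t=1}^w,\ (\nu^{1/2}\xi_t\bar x_t+g_t)_{t=1}^w\big\}\le C(w\nu^\ell)^{1/2}.
\]
\end{lemma}

\begin{proof}
We may assume that $\nu$ is small and $w\nu^\ell\le1$. Replacing $x$ by $\bar x$ costs at most $w\nu^\ell\E|x_0|^{4\ell}$. Let $P$ be the density of $(\nu^{1/2}\bar x_t+g_t)_{t=1}^w$. Let $Q$ be its average over all sign changes, which is the second law in the statement. Let $P^t$ be $P$ with the sign of observation $t$ reversed.

Apply the subadditivity of entropy on $\{\pm1\}^w$ \citep[Chapter 4]{BLM} to the function $\xi\mapsto P(\xi_1z_1,\ldots,\xi_wz_w)$, and integrate over $z$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence then gives
\[
\KL(P\|Q)\le\sum_{t=1}^w\KL\Big(P\,\Big\|\,\frac{P+P^t}2\Big)\le\sum_{t=1}^wd_t,\qquad d_t=\int\frac{(P-P^t)^2}{P+P^t}.
\]
By Pinsker's inequality it suffices to prove $d_t\le C\nu^\ell$.

\emph{Localization.} Let $R=\lceil C_1\log(1/\nu)\rceil$ with $C_1$ large. Put $J=\{s\in[1,w]:|s-t|\le R\}$ and $\cF=\sigma(x_s:|s-t|>R)$. Given $\cF$, the observations outside $J$ are independent of those in $J$. The latter have density
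\[
L(z)=\E\{\exp(\nu^{1/2}\langle\bar x_J,z\rangle-\nu|\bar x_J|^2/2)\mid\cF\}
\]
with respect to the standard Gaussian measure $\gamma$. The integrand of $d_t$ is jointly convex and homogeneous, so $d_t\le\E\int(L-L^t)^2L^{-1}d\gamma$. We have $\nu|\bar x_J|^2\le(2R+1)\nu^{1/2}\le1$. Jensen's inequality thus gives $L(z)\ge\exp(\langle a,z\rangle-1/2)$ for some $|a|\le1$, and so $\int L^{-2}d\gamma\le e^3$. Consequently $d_t\le C\,\E\|L-L^t\|_{L^4(\gamma)}^2$.

Gaussian hypercontractivity gives $\|F\|_{L^4}^2\le\sum_j3^j\|F_j\|_{L^2}^2$, where $F_j$ is the component of $F$ in the $j$th Wiener chaos \citep[Chapter 5]{Janson}. Write $X_s=x_{s_1}\otimes\cdots\otimes x_{s_j}$, and let $\bar X_s$ be its truncated version. The Hermite expansion of $L$ yields
\begin{equation}\label{chaos}
d_t\le C\sum_{j\ge1}\frac{(3\nu)^j}{j!}\sum_{s\in O_j}\E\big|\E(\bar X_s\mid\cF)\big|^2,
\end{equation}
where $O_j$ consists of the tuples in $J^j$ in which $t$ occurs an odd number of times.

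\emph{Orders $j>\ell$.} Here $\E|\bar X_s|^2\le\E|\bar x_0|^{2j}\le C\nu^{-(j-\ell-1)/2}$. There are at most $(2R+1)^j$ tuples and $(2R+1)\nu^{1/2}\le1$. These orders therefore contribute at most $C(\nu R)^{\ell+1}\le C\nu^\ell$.

\emph{Orders $j\le\ell$.} List the distances $|s_a-t|$, which include zero, together with $R+1$. Two consecutive values in this list differ by at least $R/\ell$. Split $X_s$ at that gap into an inner product $U$ and an outer product $V$, up to the order of the tensor factors. The inner tuple is odd, and $V$ may be the empty product.

Condition first on all factors beyond the gap, which determine $V$ and contain $\cF$. Since the product of the sup norms of $\bar U$ and $\bar V$ is at most $\nu^{-\ell/4}$,
\[
\big\{\E|\E(\bar X_s\mid\cF)|^2\big\}^{1/2}\le|\E\bar U|\,(\E|V|^2)^{1/2}+C\nu^{-\ell/4}\beta(\lceil R/\ell\rceil)^{1/2}.
\]
The last term is at most $\nu^\ell$ when $C_1$ is large. By H\"older's inequality,
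\[
|\E\bar U-\E U|\le(\E|U|^4)^{1/4}\{\ell P(|x_0|>\nu^{-1/4})\}^{3/4}\le C\nu^{3\ell/4}.
\]
Moreover $\E U=0$ unless $U$ has $\ell$ factors, in which case $U=X_s$ and $j=\ell$. These orders therefore contribute at most $C\nu^\ell+C\nu^\ell\sum_{s\in O_\ell}|\E X_s|^2$ to (\ref{chaos}).

It remains to bound the last sum. If $s\in O_\ell$ has $\max_a|s_a-t|=b\ge1$, then its distances have a gap of at least $b/\ell$. The inner tuple is odd and has fewer than $\ell$ entries, so its moment vanishes. By (\ref{cov}), $|\E X_s|\le Ce^{-cb}$. At most $(2b+1)^\ell$ tuples have a given $b$, so the sum is bounded.
\end{proof}

We next show that a shift with a random sign can be traded for a change in the law of a random covariance matrix. Let $\varphi_S$ be the $N(0,S)$ density on $\mathbb R^k$. Let $\mathcal B$ be the set of symmetric $k\times k$ matrices with $|S-I_k|\le1/4$.

\begin{lemma}\label{lem:absorb}
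For each integer $N\ge1$ there are a probability measure $\pi_N$ on $\mathcal B$ and a continuous function $\varrho$ on $\mathbb R^k\times\mathcal B$ such that, for all $b\in\mathbb R^k$,
\[
|\varrho(b,S)-1|\le\cosh(5N^{1/2}|b|)-1
\]
and
\[
\Big\|\int\Big\{\frac{\varphi_S(\cdot-b)+\varphi_S(\cdot+b)}2-\varrho(b,S)\varphi_S\Big\}\pi_N(dS)\Big\|_{L^1}\le\epsilon_N(b):=C(4/5)^N\cosh(5N^{1/2}|b|).
\]
The constant depends only on $k$.
\end{lemma}

\begin{proof}
On the Euclidean space of symmetric matrices, let $q(S)=(1-4|S-I_k|^2)_+$. Let $\mu=a_Nq^N$ be normalized to a probability density. Integrating over a ball of radius $cN^{-1/2}$ shows that $a_N\le CN^{k^2}$. Since $\mu$ is radially decreasing, $\mathcal B$ has mass at least a positive constant. Let $\pi_N$ be $\mu$ conditioned on $\mathcal B$.

Let $\partial$ denote differentiation with respect to $S$ in the direction $bb'$. Then $(b'\nabla)^2\varphi_S=2\partial\varphi_S$. Taylor's formula gives
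\[
\frac{\varphi_S(\cdot-b)+\varphi_S(\cdot+b)}2=\sum_{j<N}\frac{2^j\partial^j\varphi_S}{(2j)!}+\mathrm{Rem}.
\]
On the support of $\mu$ we have $S\succeq I_k/2$. The Hermite polynomial of degree $2N$ has second moment $(2N)!$ under the standard normal law. Hence
\[
\|\mathrm{Rem}\|_{L^1}\le\frac{(2|b|^2)^N\{(2N)!\}^{1/2}}{(2N)!}\le\frac{(4N|b|^2)^N}{(2N)!}\le(4/25)^N\cosh(5N^{1/2}|b|).
\]
The density $\mu$ has compact support and $N-1$ continuous derivatives. After integration by parts, the integral of the finite sum against $\mu$ is $\int\varphi_S\,\mu_b(S)\,dS$, where
\[
\mu_b=\sum_{j<N}\frac{(-2)^j\partial^j\mu}{(2j)!}.
\]
Define $\varrho(b,S)=\mu_b(S)/\mu(S)$ for $S\in\mathcal B$.

Along any line through a point $S$ with $q(S)>0$, the function $\mu$ is locally a product of $2N$ linear factors. Each vanishes at distance at least $1/2-|S-I_k|\ge q(S)/4$ from $S$. On $\mathcal B$ this distance is at least $1/4$, so
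\[
|\partial^j\mu|\le(8N|b|^2)^j\mu .
\]
Thus $|\varrho-1|\le\cosh(4N^{1/2}|b|)-1$. Outside $\mathcal B$ we have $q\le3/4$, and
\[
|\partial^j\mu|\le(8N|b|^2)^ja_Nq^{N-j}\le a_N(3/4)^N(32N|b|^2/3)^j .
\]
So both $\mu$ and $|\mu_b|$ are at most $a_N(3/4)^N\cosh(5N^{1/2}|b|)$ there. Discard the bounded region outside $\mathcal B$ on both sides, and divide by the mass of $\mathcal B$. This proves the lemma.
\end{proof}

Call $(e_t)_{t=1}^w$ \emph{admissible} if, given a random sequence $S_1,\ldots,S_w$ in $\mathcal B$, its terms are independent and $N(0,I_k+S_t)$. The $S_t$ may depend on each other. Let $d(x;w,\nu)$ be the infimum of
\[
\TV\{(\nu^{1/2}x_t+e_t)_{t=1}^w,\ (e_t^*)_{t=1}^w\}
\]
over admissible $e$ and $e^*$, where $e$ and its covariance sequence are independent of $x$. This quantity is nondecreasing in $w$.

\begin{lemma}\label{lem:mask}
(i) Under the assumptions of Lemma~\ref{lem:flip}, $d(x;w,\nu)\le C(w\nu^\ell)^{1/2}$.

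(ii) Let $x$ be stationary and sign symmetric, and either bounded or finitely dependent with a finite exponential moment. Then $d(x;w,\nu)\le Cwe^{-c/\nu}$.
\end{lemma}

\begin{proof}
We may assume that $\nu$ and the asserted bounds are small. Let $(b_t)$ be a random sequence, and let the $S_t$ be independent with law $\pi_N$ and independent of $(b_t)$. Apply Lemma~\ref{lem:absorb} conditionally on $(b_t)$. The density of $(\xi_tb_t+S_t^{1/2}g_t)_{t=1}^w$ is then within $L^1$ distance
\begin{equation}\label{err}
\E\prod_{t=1}^w\{1+\epsilon_N(b_t)\}-1
\end{equation}
of
\[
\int Z(S_1,\ldots,S_w)\prod_{t=1}^w\varphi_{S_t}(z_t)\,\pi_N(dS_t),\qquad Z(S_1,\ldots,S_w)=\E\prod_{t=1}^w\varrho(b_t,S_t),
\]
where the last expectation is over $(b_t)$ only. Suppose that $Z\ge0$ and that (\ref{err}) is less than one. After normalization, the second density is a mixture of independent Gaussian sequences, within total variation (\ref{err}) of the first. Add independent $N(0,I_k)$ vectors to both. We obtain admissible $e,e^*$ such that $(\xi_tb_t+e_t)$ is within (\ref{err}) of $(e_t^*)$.

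If $|b_t|\le(25N)^{-1/2}$ for all $t$, then $\varrho\ge2-\cosh1>0$. So $Z\ge0$, and (\ref{err}) is at most $\{1+C(4/5)^N\}^w-1$. For (i), take $b_t=\nu^{1/2}\bar x_t$ and $N=\lfloor\nu^{-1/2}/25\rfloor$. Combine the result with Lemma~\ref{lem:flip}, after adding $S_t^{1/2}g_t$ with fresh Gaussian vectors to both laws there. For (ii) with $|x_t|\le K$, take $b_t=\nu^{1/2}x_t$ and $N=\lfloor(25K^2\nu)^{-1}\rfloor$, and note that $(\xi_tx_t)$ has the law of $(x_t)$.

Now let $x$ be $L$-dependent, $L\ge1$, with an exponential moment. Take $b_t=\nu^{1/2}x_t$ and $N=\lfloor a/\nu\rfloor$ for a small constant $a$. H\"older's inequality over the $L+1$ residue classes again bounds (\ref{err}) by $\{1+C(4/5)^N\}^w-1$. The function $\varrho$ may now be negative. We prove $Z>0$ by an induction familiar from the Lov\'asz local lemma and polymer models \citep{SS}.

Fix $S_1,\ldots,S_w$ and divide time into consecutive blocks of length $L$, the last possibly shorter. Let $1+U_j$ be the product of the $\varrho(b_t,S_t)$ over block $j$. The $U_j$ are 1-dependent. Also $|U_j|\le\prod_t\cosh(5a^{1/2}|x_t|)-1$, with the product taken over the block. For small $a$ this gives $\E U_j^2\le1/36$, whatever the $S_t$. Separating even and odd indices and applying the Cauchy--Schwarz inequality, we get $|\E(U_j\cdots U_{j-l+1})|\le6^{-l}$.

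Put $Z_j=\E\prod_{i\le j}(1+U_i)$ and $Z_0=Z_{-1}=1$. Expanding the product from the right and using 1-dependence,
\[
Z_j=Z_{j-1}+\sum_{l=1}^j\E(U_j\cdots U_{j-l+1})\,Z_{j-l-1}.
\]
Suppose that $Z_i\ge Z_{i-1}/2>0$ for all $0\le i<j$. Then $Z_{j-l-1}\le2^lZ_{j-1}$, so
\[
Z_j\ge Z_{j-1}\Big(1-\sum_{l\ge1}3^{-l}\Big)=Z_{j-1}/2 .
\]
Hence $Z>0$.
\end{proof}

\begin{lemma}\label{lem:two}
Assume Condition 1. Consider two factor models whose common components coincide outside an interval $K$ of $w$ times. On $K$, let the common component of model $j$ be $B_jz_{t,j}$, where $B_j\neq0$ and $(z_{t,j})$ is one of the two factor processes. Put $k=\max(k_1,k_2)$ and $\nu_j=6k\|B_j\|_2^2/\sigma$. There is $c>0$ with the following property. If $\nu_j\le c$ and $d(z_{\cdot,j};w,\nu_j)<1/18$ for $j=1,2$, then there are priors on $\cG(\sigma)$, one for each model, under which the two laws of the data are within total variation $1/3$.
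\end{lemma}

\begin{proof}
Choose $G$ with $3\beta(G)\le1/18$. Let $J$ be $K$ without its first and last $G$ times; it may be empty. On $J$, choose admissible $e_j,e_j^*$ that achieve a distance below $1/18$ for $z_{\cdot,j}$ and $\nu_j$. Off $J$, let all four sequences consist of independent $N(0,2I)$ vectors. Take the four sequences independent of each other and of the factors. In model $j$ use the noise
\[
\varepsilon_t=\nu_j^{-1/2}B_je_{t,j}+\nu_{3-j}^{-1/2}B_{3-j}e_{t,3-j}^* .
\]
Given the covariance sequences, this noise is independent and Gaussian. Its covariance matrices lie between $\frac78\Sigma^\circ$ and $\frac98\Sigma^\circ$, where $\Sigma^\circ=2\sum_j\nu_j^{-1}B_jB_j'$. Their traces are at most $3\sigma/4$, so we have defined a prior on $\cG(\sigma)$.

We modify model $j$ in three steps. First, delete the common component at the at most $2G$ times in $K\setminus J$. Given the factors, this removes a shift $\nu_j^{1/2}z_{t,j}$ from the Gaussian vectors $e_{t,j}$. The cost in total variation is at most $C(G\nu_j)^{1/2}$, which is below $1/18$ when $c$ is small. Here we use $\E|z_{0,j}|^2<\infty$, which holds in every application below. Second, replace the factors on $J$ by a copy independent of those outside $K$, at cost $3\beta(G)\le1/18$. Third, replace $\nu_j^{1/2}z_{t,j}+e_{t,j}$ on $J$ by $e_{t,j}^*$, at cost at most $1/18$.

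The resulting law is the same for $j=1$ and $j=2$, and each model is within $1/6$ of it.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{prop}.}
Write $m=m_i$, and expand a summand of (\ref{tensor}) into factor and noise terms. By independence and symmetry, a term has mean zero unless every time occurs an even number of times among its noise positions. In that case its factor positions still form an odd tuple. The moment of that tuple vanishes unless it has all $m$ entries. So the mean of (\ref{tensor}) is $A_i\Gamma(A_i^{\otimes(m-1)})'$, where $\Gamma$ is the factor moment arranged as a matrix. This mean has column space $\cM(A_i)$, and its $k_i$th singular value is at least $c\|A_i\|_2^m$.

Since $\E|y_t|^{4m}\le Cp^{2m}$, the inner-product form of (\ref{cov}) shows that (\ref{tensor}) differs from its mean by $O_p(p^{m/2}n^{-1/2})$ in Euclidean norm. Wedin's perturbation bound for singular subspaces gives (i).

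For (ii), apply Lemmas~\ref{lem:mask}(i) and~\ref{lem:two} with $K$ equal to the whole of regime $i$, $B_1=A_i$ and $B_2=\widetilde A_i$. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{thm:upper}.}
Evaluate (\ref{M}) at the vector $u^*$ of Lemma~\ref{lem:mean}. This gives
\begin{equation}\label{Mlow}
\widehat M\ge c_0\cI^{1/2}-9\omega
\end{equation}
for a constant $c_0>0$. By Lemma~\ref{lem:dev}, the event $\{\omega\le c_0\cI^{1/2}/25\}$ fails with probability at most $C\Delta_n/\cI^{1/2}$. On this event $\widehat M\ge16c_0\cI^{1/2}/25\ge16\omega$. Abbreviate $F=F_{\hat\imath}(\hat u)$ and $\bar F=F_{3-\hat\imath}(\hat u)$. Then
\[
\mu:=F-8|\bar F|=\hat h^4\widehat M\ge c\,\hat h^4\cI^{1/2},\qquad \omega_{\hat h}\le\mu/16 .
\]
Lemma~\ref{lem:mean} gives $D_{\hat\imath}(\hat u)\ge F-\omega_{\hat h}$ and $|D_{3-\hat\imath}(\hat u)|\le2(|\bar F|+\omega_{\hat h})$.

The observations entering (\ref{M}) are at distance at least $\eta n/4$ from those entering $f_t$ for $\eta n<t\le(1-\eta)n$. At a cost of $C/n$ in probability, we may treat the two groups as independent and condition on the first. Let $Z_t=f_t(\hat u)-F/4$, so that $|Z_t|\le2$. If the window around $t$ lies in regime $\hat\imath$, then
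\[
\E Z_t\ge(F-\omega_{\hat h})/2-F/4\ge\mu/8 .
\]
If it lies in the other regime, then
\[
\E Z_t\le2(|\bar F|+\omega_{\hat h})-F/4\le-\mu/8 .
\]
The mixing coefficients of $(Z_t)$ sum to at most $C\hat h$. Apply Lemma~\ref{lem:drift} to $Z_t$ if $\hat\imath=1$, and to $-Z_t$ if $\hat\imath=2$. For $w\ge64\hat h/\mu$, the conditional probability of $|\hat r-r_0|>w$ is at most $C\hat h/(w\mu^2)\le C/(w\cI)$. Since $64\hat h/\mu\le C/\cI$, the asserted bound is trivial for smaller $w$. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{thm:lower}.}
Choose $r$ such that $r$ and $r+w$ both lie in $[\eta n,(1-\eta)n]$. The models with these two change points differ only on $K=(r,r+w]$. The assumption $1\le w\le c/\cI$ makes $\tau_i$ and $w\tau_i^{m_i}$ small for both $i$. By Lemmas~\ref{lem:mask}(i) and~\ref{lem:two}, there are priors on the noise under which the two models are within total variation $1/3$.

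The events $\{|\tilde r-r|<w/2\}$ and $\{|\tilde r-r-w|<w/2\}$ are disjoint. So one of the two error probabilities is at least $1/3$ on average over its prior, and hence also in the worst case. \hfill$\square$

\medskip\noindent\textbf{Proof of Corollary \ref{cor}.}
Here $\cI\asymp p^{-\kappa}$. Since $\cI\ge\tau_{\max}^{\max(m_1,m_2)}$, the quantity $\tau_{\max}\log(1/\cI)$ is bounded. Thus, for $n\cI\ge1$,
\[
\Delta_n^2/\cI\le C\{1+\log(n\cI)\}/(n\cI).
\]
Take $w=a\min(n,1/\cI)$ with $a\ge1$. If $n\cI\le a$, then $w\ge n$ and the error cannot exceed $w$. Otherwise Theorem~\ref{thm:upper} bounds the probability that it does by a quantity tending to zero as $a\to\infty$. This proves the upper bound and the sufficiency of $n/p^\kappa\to\infty$. The remaining claims follow from Theorem~\ref{thm:lower}. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{thm:test}.}
If $r_0=n$, Lemma~\ref{lem:mean} gives
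\[
\E F_i(u)-8|\E F_{3-i}(u)|\le|D_1(u)|-4|D_1(u)|\le0 .
\]
Hence $\widehat M\le9\omega$. Part (i) follows from this inequality, (\ref{Mlow}) and Lemma~\ref{lem:dev}. For (ii), apply Lemmas~\ref{lem:mask}(i) and~\ref{lem:two} with $K$ equal to the set of times after the given change point. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{thm:exp}.}
Repeat the proof of Theorem~\ref{thm:lower} with Lemma~\ref{lem:mask}(ii) in place of Lemma~\ref{lem:mask}(i). The assumption $1\le w\le c\exp(c/\tau_{\max})$ implies $\tau_{\max}\le c/\log(1/c)$. So both requirements of Lemma~\ref{lem:two} hold when $c$ is small. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{thm:gauss}.}
For (i), draw the $\varsigma_t$ independently and uniformly. The resulting factor is stationary, 1-dependent and sign symmetric, with Gaussian marginals. Theorem~\ref{thm:exp} applies to it, and a supremum over the signs is at least their average.

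For (ii), define
\[
q_t(u)=\cos(u'y_t)\cosh(u'y_{t+1}),\qquad u\in\mathbb R^p,\quad|u|^2\le C_0p^{\delta-1}.
\]
Choose $C_0$ so that this ball contains a vector $u^*$ with $A_2'u^*=0$ and $\rho(A_1'u^*)^2=\pi$. This is possible by the assumption on the angle. For centered jointly Gaussian $U$ and $V$,
\[
\E(\cos U\cosh V)=\exp\{(\E V^2-\E U^2)/2\}\cos\{\E(UV)\}.
\]
On the ball we have $\E(u'y_t)^2\le2C_0p^\delta$. Put $B=\exp(4C_0p^\delta)$. Then $\E q_t(u)^2\le B$, and if $t$ and $t+1$ lie in regime $i$,
\begin{equation}\label{coscosh}
\E q_t(u)=V_t(u)\cos\{\rho(A_i'u)^2\},\qquad B^{-1}\le V_t(u)\le B .
\end{equation}
The unknown signs have disappeared because the cosine is even.

Let $Q_i(u)$ be the average of $q_t(u)$ over $T_i$, and let $\bar\omega=\max_i\sup_u|Q_i(u)-\E Q_i(u)|$. Write $q_t(u)$ as the average of the four terms $\exp(\pm\mathrm iu'y_t\pm u'y_{t+1})$, and expand them in tensor powers of $\bar Y_t=(y_t,y_{t+1})$. The $\bar Y_t$ are 2-dependent Gaussian vectors with $\E|\bar Y_t|^2\le4p$, so $\E|\bar Y_t|^{2j}\le(8jp)^j$. The centered average of $\bar Y_t^{\otimes j}$ therefore has expected norm at most $Cn^{-1/2}(8jp)^{j/2}$. It follows that
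\[
\E\bar\omega\le Cn^{-1/2}\sum_{j\ge1}\frac{(16C_0p^\delta j)^{j/2}}{j!}\le n^{-1/2}\exp(Cp^\delta).
\]
So $\bar\omega\le1/(4B)$ except with probability $n^{-1/2}\exp(Cp^\delta)$.

Let $\check u$ maximize $\min\{-Q_1(u),Q_2(u)\}$ over the ball. Let $\check r$ maximize $-\sum_{\eta n<t\le r}q_t(\check u)$ over $r\in[\eta n,(1-\eta)n]$. At $u^*$, both $-\E Q_1$ and $\E Q_2$ are at least $1/B$. If $\bar\omega\le1/(4B)$, both functions are therefore at least $1/(2B)$ at $\check u$. By (\ref{coscosh}),
\[
\cos\{\rho(A_1'\check u)^2\}\le-\frac1{2B^2},\qquad\cos\{\rho(A_2'\check u)^2\}\ge\frac1{2B^2}.
\]
For large $n$, the observations defining $\check u$ and $\bar\omega$ are independent of those in the scan. Conditionally on the former, $-q_t(\check u)$ has mean at least $1/(2B^3)$ for $t<r_0$ and at most $-1/(2B^3)$ for $t>r_0$. Doob's inequality on three residue classes gives the maximal bound required in Lemma~\ref{lem:drift} with $K=CB$. That lemma bounds the conditional probability of $|\check r-r_0|>w$ by $CB^7/w$ when $w\ge8B^4$, and the same bound is trivial for smaller $w$. \hfill$\square$

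\end{document}
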